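\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\tr{\operatorname{Tr}}
\def\1{\mathbbm{1}}
\def\ox{\otimes}
\def\EE{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}
\def\cP{\mathcal{P}}
\def\Cc{C_{\rm conf}}
\def\Cp{C_{{\rm conf}\ox}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Classical capacity of real unitary interactions\\ with conferencing encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the conferencing model of Karumanchi \emph{et al.}, a sender and a helper prepare the two
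inputs of a unitary interaction. Both know the message, but they share no entanglement, and the
receiver gets only one output system $B$. We show that if the unitary is a real matrix, the
capacity takes its largest possible value, $\log|B|$. One code, which stores the message in the
way the channel uses are paired by Bell states, works for all real unitaries of given
dimensions. We then find what else can pass through a random real unitary when $|B|$ and the
block length $n$ are fixed and the inputs are large. Uniformly over all product inputs, $n$ uses
act as an essentially classical channel, which reads a matching off each input and delivers the
intersection of the two. In this regime the best $n$-letter rate is
$\frac12\log\min\{n,|B|^2\}$ to within $3/2$ bits, for all $n$ at once. A passive helper whose
entanglement is confined to blocks of any fixed length allows at most $1/2$ bit per use in the
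limit.
\end{abstract}

\section{Introduction}

Noise arises when an information carrier $A$ meets an environment $E$ in a unitary
$U:A\ox E\to B\ox F$ and only $B$ reaches the receiver, Bob. Karumanchi, Mancini, Winter and
Yang~\cite{KMWY16} studied classical communication when $E$ is prepared by a helper, Helen. In
their model of \emph{conferencing encoders}, Helen and the sender Alice both know the message.
Each may entangle her own inputs over many uses, but the two are not entangled with each other.
The capacity $\Cc(U)$ is given by a regularized formula, whose evaluation they left open. They
proved that it is one bit for two-qubit gates, and that it is at least of order $d^{-2}$ when
all four systems have dimension $d$. Its positivity for Gaussian interactions was shown
in~\cite{OMW21}.

The only obstacle in this model is that the joint input must be a product state. For one use
this obstacle is severe, since a random unitary entangles every product state almost maximally.
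We ask whether it still costs anything when many uses are available, and how long a block is
needed to get around it.

For real unitaries it costs nothing. We prove that $\Cc(U)=\log|B|$ for every real $U$, in all
dimensions, with a code that does not depend on $U$ (Theorem~\ref{thm:main}). The same value is
attained by every unitary that is locally equivalent to its complex conjugate. On the second
question, we consider a Haar random real unitary with $|B|$ fixed and large inputs, and
determine the limit of its $n$-th tensor power on product inputs, for each fixed $n$
(Theorem~\ref{thm:limit}). This gives the exact limits of the $n$-letter conferencing and passive
quantities. It shows that a block length of order $|B|^2$ is necessary and sufficient to come
within a constant of the capacity, and that without conferencing the rate at fixed block length
stays bounded, however large $|B|$ is (Corollaries~\ref{cor:limits} and~\ref{cor:profile}).

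Several ingredients have precedents. The invariance of a Bell state under $U\ox\bar U$ was
exploited by Hayden and Winter~\cite{HW08}. It was used in~\cite{KMWY16} to give one pure
output, which was turned into a code by augmenting the unitary with a control register. We need
no augmentation, because the \emph{positions} of the Bell pairs carry the message. Coding by
position goes back at least to~\cite{AJW19}. Permutations of entangled states were recently used
for assisted communication in~\cite{Perm26}, and for ordinary channels Schmitt~\cite{Sch26} gave
a capacity formula in which only the one-use average input enters the output entropy. We do not
claim this coding principle as new, and use it only through the short Lemma~\ref{lem:pairs}.
For ordinary channels, Wang~\cite{Wang26} found vanishing Holevo information together with
diverging capacity. Das~\cite{Das26} found channels whose capacity is attained at no finite
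block length, and noted that message-dependent partitions of the uses can help. Here we obtain
the capacity itself and the growth of the $n$-letter rate.

The closest precursor of Theorem~\ref{thm:limit} is the work of Fukuda and Nechita~\cite{FN17},
who expressed the output of tensor powers of a random orthogonal channel through partial
matchings. Their inputs are fixed before the channel is drawn, and they point out that their
method does not allow optimization over inputs afterwards. A converse bound needs exactly this
optimization. We carry it out for the product inputs of the conferencing model.

Section~II fixes the notation. Section~III computes the capacity of real unitaries.
Section~IV treats random real unitaries at finite block length, and Section~V concludes. The
appendix proves the estimate that makes Theorem~\ref{thm:limit} uniform over the inputs.

\section{Notation and models}

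All spaces are finite dimensional and carry fixed orthonormal bases, with product bases on
tensor products. Transposition, complex conjugation and the word \emph{real} refer to these
bases. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and
Hilbert--Schmidt norms, $\log$ for the binary logarithm, and $H_2$ for the binary entropy. The
maximally mixed state is $\tau$, and $\Phi$ is the projector onto
$\ket{\Phi}^{XX'}=|X|^{-1/2}\sum_i\ket{ii}$. The Holevo information of an ensemble is
\[
 \chi\{p_x,\rho_x\}=S(\bar\rho)-\sum_xp_xS(\rho_x)=\sum_xp_xD(\rho_x\|\bar\rho),
 \qquad \bar\rho=\sum_xp_x\rho_x ,
\]
and $\chi(\mathcal M)$ is its maximum over the output ensembles of a channel $\mathcal M$.

A unitary $U:A\ox E\to B\ox F$ defines the channel $\cN(\rho)=\tr_FU\rho U^\dag$. Throughout,
$b=|B|\geq2$. We use the coding theorems of~\cite{KMWY16}. For conferencing encoders,
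\begin{equation}\label{eq:conf}
 \Cp(U)=\max\chi\{p_x,\cN(\alpha_x\ox\eta_x)\},\qquad
 \Cc(U)=\sup_n\frac1n\Cp(U^{\ox n})\leq\log b,
\end{equation}
where the maximum is over ensembles of product states on $A\ox E$. We call
$\frac1n\Cp(U^{\ox n})$ the \emph{$n$-letter rate}. A \emph{passive} helper does not know the
message. With $\cN_\eta=\cN(\,\cdot\ox\eta)$, the capacity with a separable passive helper is
\begin{equation}\label{eq:passive}
 C_{H\ox}(U)=\sup_m\max_{\eta_1,\dots,\eta_m}\frac1m\,
 \chi(\cN_{\eta_1}\ox\cdots\ox\cN_{\eta_m}).
\end{equation}
Thus $\frac1nC_{H\ox}(U^{\ox n})$ is the capacity when Helen is passive and entangles blocks of
$n$ uses, while Alice is unrestricted. Its limit as $n\to\infty$ is the passive capacity
$C_H(U)$.

A \emph{matching} of $[n]=\{1,\dots,n\}$ is a set $\mu$ of disjoint two-element subsets, called
edges. It need not cover $[n]$. Let $\cP_n$ be the set of matchings and $t_n=|\cP_n|$. Then
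\begin{equation}\label{eq:tn}
 t_n=\sum_k\binom{n}{2k}(2k-1)!!\leq2^{n-1}n^{n/2}.
\end{equation}
On $X^{\ox n}$, let $\Phi_\mu^X$ be the projector that acts as $\Phi$ on each edge of $\mu$ and
as $\1$ elsewhere. Put $\omega_\mu^X=\Phi_\mu^X/\tr\Phi_\mu^X$. Note that
$\Phi_\mu^{AE}=\Phi^A_\mu\ox\Phi^E_\mu$.

\section{Conferencing capacity of real unitaries}

\subsection{Coding with pairings}

Let $\omega$ be a state on $B\ox B$ with both marginals equal to $\tau$. For even $n$, split
$[n]$ uniformly at random into ordered pairs and place a copy of $\omega$ on each pair. Let
$\chi_n(\omega)$ be the Holevo information of this ensemble on $B^n$, with $\chi_0=0$.

\begin{lemma}\label{lem:pairs}
Let $\tilde\omega$ be the average of $\omega$ and its image under the swap. For even $n\geq2$,
\begin{equation}\label{eq:step}
 \chi_n(\omega)-\chi_{n-2}(\omega)\geq
 D\Bigl(\omega\,\Big\|\,\frac1{n-1}\tilde\omega+\frac{n-2}{n-1}\tau\ox\tau\Bigr).
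\end{equation}
Hence $\liminf_n\chi_n(\omega)/n\geq\log b-\frac12S(\omega)$. If $\omega$ is pure, then
\begin{equation}\label{eq:pure}
 \chi_n(\omega)\geq\sum_{t=1}^{n/2}\log\frac{(2t-1)b^2}{b^2+2t-2}.
\end{equation}
\end{lemma}

\begin{pf}
Let $X$ be the random splitting and $J$ the ordered pair that contains $n$. Then
\[
 \chi_n(\omega)=I(J:B^n)+I(X:B^n|J).
\]
Given $J$, the state on that pair is fixed and the rest is split uniformly. So the last term is
$\chi_{n-2}(\omega)$. Next, $I(J:B^n)=\EE\,D(\rho_J\|\bar\rho)$, where $\rho_J$ is the state
conditioned on $J$. Trace out everything except the two positions in $J$. This turns $\rho_J$
into $\omega$. In $\bar\rho$, two given positions are paired with probability $1/(n-1)$, in
either order, and otherwise are in the state $\tau\ox\tau$. Data processing gives
\eqref{eq:step}.

As $n\to\infty$, the right side of \eqref{eq:step} tends to $2\log b-S(\omega)$, which gives the
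second claim. For pure $\omega$ we have $D(\omega\|\xi)\geq-\log\tr\omega\xi$. In
\eqref{eq:step} this trace is at most $\frac1{n-1}+\frac{n-2}{(n-1)b^2}$. Summing gives
\eqref{eq:pure}.
\end{pf}

\subsection{The capacity}

\begin{definition}
A unitary $U$ is \emph{self-conjugate} if $U(R_A\ox R_E)=(R_B\ox R_F)\bar U$ for some unitaries
$R_A,R_E,R_B,R_F$ on the four systems. For a unitary $V$ on $B\ox F$, the \emph{operator
entanglement} $E_{\rm op}(V)$ is the entropy of $BB'$ in the state
$(V\ox\1)\ket\Phi^{BB'}\ket\Phi^{FF'}$.
\end{definition}

Real unitaries are self-conjugate, with all four $R$'s equal to $\1$.

\begin{theorem}\label{thm:main}
Let $U:A\ox E\to B\ox F$ be unitary and $b=|B|$.
\begin{enumerate}
\item If $U$ is self-conjugate, and in particular if it is real, then
\begin{equation}
 \Cc(U)=\log b .
\end{equation}
Moreover,
\begin{align}
 \frac1n\Cp(U^{\ox n})&\geq\frac12\log\min\{n,b^2\}-\frac32&&\text{for all }n\geq1,
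   \label{eq:short}\\
 \Cp(U^{\ox n})&\geq n\log b-\frac{b^2}{2}(\log n+3)&&\text{for even }n.\label{eq:long}
\end{align}
\item For each $R<\log b$ there is a sequence of conferencing codes of rate at least $R$ whose
encodings and decoding measurements depend only on $R$ and the dimensions. Their error
probability is the same for all real $U$ and tends to zero.
\item For arbitrary $U$ and all unitaries $R_A$, $R_E$,
\begin{equation}\label{eq:general}
 \Cc(U)\geq\log b-\frac12E_{\rm op}\bigl(U(R_A\ox R_E)U^T\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{pf}
On an ordered pair of uses, let Alice send $(R_A\ox\1)\ket\Phi^{AA'}$ and let Helen send
$(R_E\ox\1)\ket\Phi^{EE'}$. This is a product input. Since
$\ket\Phi^{AA'}\ket\Phi^{EE'}=\ket\Phi^{(AE)(A'E')}$, the unitary $U\ox U$ maps it to
\[
 (V\ox\1)\ket\Phi^{BB'}\ket\Phi^{FF'},\qquad V=U(R_A\ox R_E)U^T .
\]
Bob's state $\omega$ on $BB'$ has maximally mixed marginals and entropy $E_{\rm op}(V)$. Now let
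the splitting of $[n]$ into ordered pairs be the letter that Alice and Helen both know. Bob then
receives the ensemble of Lemma~\ref{lem:pairs}, so $\Cp(U^{\ox n})\geq\chi_n(\omega)$. This
proves \eqref{eq:general}.

If $U$ is self-conjugate, then $V=R_B\ox R_F$, so $\omega$ is pure and \eqref{eq:pure} applies.
Its $t$-th term equals
\[
 2\log b-\log\Bigl(1+\frac{b^2-1}{2t-1}\Bigr)\geq2\log b-\frac{b^2\log e}{2t-1}.
\]
Since $\sum_{t\leq n/2}(2t-1)^{-1}\leq1+\frac12\ln n$, we get \eqref{eq:long}, and with it
$\Cc(U)=\log b$.

For \eqref{eq:short} put $m=\min\{n,b^2\}$. For $2t\leq n$,
\[
 \frac{(2t-1)b^2}{b^2+2t-2}\geq\frac12\min\{2t-1,b^2\}\geq\frac m2\cdot\frac{2t-1}{n}.
\]
For even $n$, concavity of the logarithm gives
$2\sum_{t\leq n/2}\ln(2t-1)\geq\int_0^n\ln x\,dx=n\ln(n/e)$. Hence
$\chi_n\geq\frac n2\log\frac m{2e}$. For odd $n\geq3$ we ignore one use. From
$\min\{n-1,b^2\}\geq m\frac{n-1}n$ we get
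\[
 \chi_{n-1}\geq\frac{n-1}2\log\frac m{2e}-\frac12\log e
 =\frac n2\log\frac m{2e}-\frac12\log\frac m2\geq\frac n2\log\frac m{2e}-\frac n4 .
\]
As $\frac12\log(2e)+\frac14<\frac32$, this proves \eqref{eq:short}. The case $n=1$ is trivial.

Finally, let $U$ be real and $R_A=R_E=\1$. Then $\omega=\Phi$, and neither the inputs nor Bob's
states depend on $U$. Choose $n$ with $\chi_n(\Phi)>nR$, and apply the
Holevo--Schumacher--Westmoreland theorem~\cite{Hol98,SW97} to this one classical-quantum
channel. This gives the codes in 2).
\end{pf}

\begin{remark}
The Bell state factorizes over every tensor decomposition of the input. So for real $U$ the same
code works when the input is divided among any number of conferencing senders, down to one qubit
each. Also, $V\ox\bar V$ is self-conjugate for \emph{every} unitary $V$, the $R$'s being the
swaps of the two copies. Hence $\Cc(V\ox\bar V)=2\log|B|$, with no augmentation of $V$.
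\end{remark}

Theorem~\ref{thm:main} is not a one-letter phenomenon. This is shown by the following standard
net argument (cf.~\cite{HLW06}; the cap and net estimates are in~\cite{AS17}).

\begin{example}
Let all four systems have dimension $d\geq2$, and let $U$ be Haar distributed on ${\rm SO}(d^2)$.
With probability at least $1-8e^{-d}$,
\[
 \Cp(U)\leq10,\qquad\text{whereas}\qquad\Cc(U)=\log d .
\]
Indeed, for real unit vectors, $\Pr\{|x^TUy|>s\}\leq2e^{-d^2s^2/2}$. Splitting into real and
imaginary parts gives $\Pr\{|\bra xU\ket y|>2s\}\leq8e^{-d^2s^2/2}$ for complex unit vectors.
The unit sphere of $\mathbb C^d$ has a $\frac18$-net with at most $17^{2d}$ points. The supremum
of $|\bra{\beta\ox\phi}U\ket{\alpha\ox\eta}|$ over four unit vectors is at most twice its
maximum over four such nets. Take $s^2=48/d$. Except with probability
$8\cdot17^{8d}e^{-24d}\leq8e^{-d}$, the square of this supremum is at most $768/d$. Then every
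output on a product input has entropy at least $\log(d/768)$, and $\Cp(U)\leq\log768<10$.
\end{example}

\section{Random real unitaries at finite block length}

We now show that the pairing of the uses is, in the limit, all that a random real unitary
transmits. In this section $b$ is fixed, $d$ runs over the multiples of $b$, and
\begin{equation}\label{eq:regime}
 |A|=|E|=d,\qquad D=d^2,\qquad|F|=D/b,\qquad U\text{ is Haar distributed on }{\rm SO}(D).
\end{equation}
Constants implied by $O(\cdot)$ depend only on $n$ and $b$.

\subsection{The intersection channel}

In high dimension the projectors $\Phi_\mu$ nearly commute, so one can measure which matching a
state carries.

\begin{lemma}\label{lem:povm}
For each $n$ there is a constant $c_n$ with the following property. For every space $X$ there is
a POVM $(M^X_\sigma)_{\sigma\in\cP_n}$ on $X^{\ox n}$ such that, for all $\mu\in\cP_n$,
\begin{equation}\label{eq:povm}
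 \Bigl\|\sum_{\sigma\supseteq\mu}M^X_\sigma-\Phi^X_\mu\Bigr\|\leq\frac{c_n}{|X|},\qquad
 \tr M^X_\mu\omega^X_\mu\geq1-\frac{c_n}{|X|}.
\end{equation}
\end{lemma}

\begin{pf}
Put $k=|X|$ and $Q_\sigma=\sum_{\mu\supseteq\sigma}(-1)^{|\mu|-|\sigma|}\Phi_\mu$. By
inclusion--exclusion, $\sum_{\sigma\supseteq\mu}Q_\sigma=\Phi_\mu$. In particular
$\sum_\sigma Q_\sigma=\1$.

If $\mu\cup\mu'$ is a matching, then $\Phi_\mu\Phi_{\mu'}=\Phi_{\mu\cup\mu'}$. Otherwise there
are edges $e\in\mu$ and $e'\in\mu'$ with exactly one common point, and
$\|\Phi_\mu\Phi_{\mu'}\|\leq\|\Phi_e\Phi_{e'}\|=1/k$. Expand $Q_\sigma^2$. The terms of the first
kind with $\mu\cup\mu'=\nu$ have total coefficient $(-1-1+1)^{|\nu|-|\sigma|}$, since each edge
of $\nu\setminus\sigma$ lies in $\mu$ only, in $\mu'$ only, or in both. These terms therefore add
up to $Q_\sigma$. Hence $\|Q_\sigma^2-Q_\sigma\|\leq\epsilon:=t_n^2/k$, and so
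$Q_\sigma\geq-\epsilon\1$.

Thus $M_\sigma=(Q_\sigma+\epsilon\1)/(1+t_n\epsilon)$ is a POVM, and
$\|M_\sigma-Q_\sigma\|\leq\epsilon(1+t_n^2)$. This gives the first bound. The second follows
from $\tr\Phi_\mu\omega_\sigma=k^{-2(|\mu|-|\sigma|)}$ for $\mu\supseteq\sigma$, which implies
$\tr Q_\sigma\omega_\sigma\geq1-t_n/k^2$.
\end{pf}

\begin{definition}
The \emph{intersection channel} from $A^nE^n$ to $B^n$ is
\[
 \cI_n(\rho)=\sum_{\sigma,\sigma'\in\cP_n}
 \tr\bigl[(M^A_\sigma\ox M^E_{\sigma'})\rho\bigr]\;\omega^B_{\sigma\cap\sigma'} .
\]
\end{definition}

It measures a matching on each input. Bob receives Bell pairs on the common edges and white noise
elsewhere. We first compare $\cI_n$ with the average of $\cN^{\ox n}$. This is a Weingarten
computation~\cite{CS06} of the kind done in~\cite{FN17}.

\begin{lemma}\label{lem:mean}
For all states $\rho$ on $A^nE^n$, we have
$\|\EE\,\cN^{\ox n}(\rho)-\cI_n(\rho)\|_1=O(1/d)$.
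\end{lemma}

\begin{pf}
We may assume that $D$ is large in terms of $n$. Since $B^n$ has fixed dimension, it suffices to
compare the adjoint maps, in operator norm, on a fixed basis of operators
$P=P_1\ox\cdots\ox P_n$ in which each $P_t$ is $\1$ or a traceless contraction. Let $\Sigma$ be
the set of traceless positions and $k=|\Sigma|$. For a matching $\mu$ that covers exactly
$\Sigma$, put $\gamma_\mu=\prod_{\{s,t\}\in\mu}\frac1b\tr P_s^TP_t$. Sums over $\mu$ in this
proof run over such matchings.

Evaluating edge by edge, $\tr\omega^B_\nu P=\sum_{\mu\subseteq\nu}\gamma_\mu$ for every
$\nu\in\cP_n$. Hence, by Lemma~\ref{lem:povm},
\begin{equation}\label{eq:idealadj}
 \cI_n^*(P)=\sum_\mu\gamma_\mu\Bigl(\sum_{\sigma\supseteq\mu}M^A_\sigma\Bigr)\ox
 \Bigl(\sum_{\sigma'\supseteq\mu}M^E_{\sigma'}\Bigr)
 =\sum_\mu\gamma_\mu\Phi^{AE}_\mu+O(1/d).
\end{equation}

The operator $\EE(\cN^{\ox n})^*(P)$ is the identity outside $\Sigma$. On $\Sigma$ it is the
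Hilbert--Schmidt projection of $Y=\bigotimes_{t\in\Sigma}(P_t\ox\1^F)$ onto the commutant of
$\{U^{\ox k}:U\in{\rm SO}(D)\}$. For $D>2k$ this commutant is spanned by the operators
$\Delta_p$, where $p$ pairs up the $k$ row indices and $k$ column indices, and the entries of
$\Delta_p$ are the corresponding products of Kronecker deltas~\cite{Weyl}. Their Gram matrix
$\Gamma$ has diagonal entries $D^k$ and other entries at most $D^{k-1}$. So
$(\Gamma^{-1})_{pq}=D^{-k}(\delta_{pq}+O(1/D))$, and the projection is
\[
 \sum_{p,q}(\Gamma^{-1})_{pq}\,\tr(\Delta_q^TY)\,\Delta_p .
\]
We have $\|\Delta_p\|=D^{c(p)}$, where $c(p)\leq k/2$ counts the pairs of $p$ that join two row
indices. Identifying the row and column index of each position turns $q$ into a union of
$\ell(q)$ cycles. Then $\tr(\Delta_q^TY)$ is a product of one trace for each cycle, each of
modulus at most $D$. It vanishes if some cycle has length one. Otherwise $\ell(q)\leq k/2$.

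So every term is $O(1/D)$ unless $p=q$ and $c(p)=\ell(p)=k/2$. In that case $p$ pairs the row
indices by some $\mu$ and the column indices by the same $\mu$. Then
$\Delta_p=D^{k/2}\Phi^{AE}_\mu$ and $\tr(\Delta_p^TY)=D^{k/2}\gamma_\mu$. Therefore
$\EE(\cN^{\ox n})^*(P)=\sum_\mu\gamma_\mu\Phi_\mu^{AE}+O(1/D)$, in agreement with
\eqref{eq:idealadj}.
\end{pf}

The channel $\cN^{\ox n}$ itself is far from its average, since entangled inputs chosen with
knowledge of $U$ can give any output at all. The main step is to show that product inputs
cannot exploit this knowledge. For an operator $Y$ on $A^nE^n$ define the norm
\[
 h(Y)=\max_{\alpha,\eta}\,\bigl|\tr Y(\alpha^{A^n}\ox\eta^{E^n})\bigr| ,
\]
where the maximum is over states, or equivalently over pure states.

\begin{lemma}\label{lem:fluct}
Let $P_1,\dots,P_n$ be real contractions on $B$, and let
$f(U)=\bigotimes_{t=1}^nU^T(P_t\ox\1^F)U$. Then
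\[
 \EE\,h\bigl(f(U)-\EE f\bigr)\leq56\pi^2\,n^{3/2}\sqrt{\frac{\ln d}{d}} .
\]
\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{thm:limit}
For all $n$ and $b$ there is a constant $c_{n,b}$ such that, in the setting \eqref{eq:regime},
\[
 \delta_n(U):=\max_{\alpha,\eta}
 \bigl\|\cN^{\ox n}(\alpha\ox\eta)-\cI_n(\alpha\ox\eta)\bigr\|_1
 \qquad\text{satisfies}\qquad
 \EE\,\delta_n(U)\leq c_{n,b}\sqrt{\frac{\ln d}{d}} .
\]
The maximum is over all states $\alpha$ on $A^n$ and $\eta$ on $E^n$. These may be entangled
across the uses and may depend on $U$.
\end{theorem}

\begin{pf}
Each of the $b^{2n}$ entries of the matrix $\cN^{\ox n}(\alpha\ox\eta)$ equals
$\tr f(U)(\alpha\ox\eta)$, with $f$ as in Lemma~\ref{lem:fluct} and the $P_t$ matrix units. The
trace norm is at most the sum of the moduli of the entries. So
\[
 \EE\max_{\alpha,\eta}\bigl\|(\cN^{\ox n}-\EE\,\cN^{\ox n})(\alpha\ox\eta)\bigr\|_1
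 \leq56\pi^2\,b^{2n}n^{3/2}\sqrt{(\ln d)/d}.
\]
Now apply Lemma~\ref{lem:mean}.
\end{pf}

\subsection{Rates with and without conferencing}

Define the capacity of the alphabet of matchings,
\[
 \kappa_n(b)=\max_p\chi\{p_\sigma,\omega_\sigma^B\}_{\sigma\in\cP_n}\leq\log t_n .
\]
Thus $\kappa_1=0$, and $\kappa_2(b)\leq1$ is the capacity of the two letters $\Phi$ and
$\tau\ox\tau$. By \eqref{eq:povm} and Fano's inequality, $\kappa_n(b)\to\log t_n$ as
$b\to\infty$.

\begin{corollary}\label{cor:limits}
Fix $n$ and $b$. In the setting \eqref{eq:regime} the following hold in probability as
$d\to\infty$.
\begin{enumerate}
\item With conferencing, $\Cp(U^{\ox n})\to\kappa_n(b)$.
\item With a passive helper, $C_{H\ox}(U^{\ox n})\to\lfloor n/2\rfloor\,\kappa_2(b)\leq n/2$.
The same holds when Helen sends and Alice is passive.
\item If Alice and Helen use independent ensembles on $A^n$ and $E^n$, labelled by $X$ and $Y$,
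then $I(XY:B^n)\leq n+o(1)$, uniformly over the ensembles.
\end{enumerate}
\end{corollary}

\begin{pf}
By Theorem~\ref{thm:limit}, $\delta_n(U)\to0$ in probability. The output dimension $b^n$ is
fixed. So replacing $\cN^{\ox n}$ by $\cI_n$ changes the Holevo information of every ensemble of
product inputs by a uniform $o(1)$.

1) The channel $\cI_n$ factors through the classical variable $\sigma\cap\sigma'$, so data
processing gives the upper bound $\kappa_n(b)$. Conversely, $\cN^{\ox n}$ maps
$\omega^A_\sigma\ox\omega^E_\sigma$ exactly to $\omega_\sigma^B$.

2) For a state $\eta$ on $E^n$, write $\mathcal M_\eta=\cN^{\ox n}(\,\cdot\ox\eta)$ and
$\cI_\eta=\cI_n(\,\cdot\ox\eta)$. Their difference has the form
$\rho\mapsto\sum_{i,j}\tr(Y_{ij}\rho)\ket i\!\bra j$. Each $Y_{ij}$ has numerical radius at most
$\delta_n(U)$, hence norm at most $2\delta_n(U)$. So
$\|\mathcal M_\eta-\cI_\eta\|_\diamond\leq2b^{2n}\delta_n(U)$.

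Following Leung and Smith~\cite{LS09}, replace the factors of
$\mathcal M_{\eta_1}\ox\cdots\ox\mathcal M_{\eta_m}$ by the $\cI_{\eta_i}$ one at a time. A
replacement does not affect the marginal on the other outputs, so it changes the output entropy
by a difference of conditional entropies of one block $B^n$. By the Alicki--Fannes
inequality~\cite{AF04} this is $o(1)$, uniformly in $m$, the $\eta_i$ and the input. The
$\cI_\eta$ are entanglement-breaking, so their Holevo information is additive~\cite{Shor02}.
Now \eqref{eq:passive} gives
\[
 C_{H\ox}(U^{\ox n})=\max_\eta\chi(\cI_\eta)+o(1).
\]
The channel $\cI_\eta$ is a mixture, over Helen's outcome $\sigma'$, of channels that select a
subset of $\sigma'$ and output $\Phi$ or $\tau\ox\tau$ on each edge of $\sigma'$ accordingly.
Each of them has Holevo information at most $|\sigma'|\kappa_2(b)$. By convexity in the channel,
$\chi(\cI_\eta)\leq\lfloor n/2\rfloor\kappa_2(b)$. For the reverse inequality take
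$\eta=\omega^E_{\sigma'}$ with $|\sigma'|=\lfloor n/2\rfloor$, and let Alice send the states
$\omega^A_\sigma$ with $\sigma\subseteq\sigma'$. By \eqref{eq:povm} the outputs are within
$O(1/d)$ of $\omega^B_\sigma$. The argument is symmetric in $A$ and $E$.

3) Under $\cI_n$ the outcomes $\sigma$ and $\sigma'$ are independent. Let $p_e$ and $q_e$ be the
probabilities that they contain the edge $e$. Using $H_2(x)\leq2\sqrt x$,
\[
 I(XY:B^n)\leq H(\sigma\cap\sigma')\leq\sum_eH_2(p_eq_e)\leq\sum_e(p_e+q_e)
 =\EE|\sigma|+\EE|\sigma'|\leq n .
\]
\end{pf}

\begin{corollary}\label{cor:profile}
Fix $b$. In the setting \eqref{eq:regime}, with probability tending to one as $d\to\infty$,
\begin{equation}\label{eq:profile}
 -\frac32\leq\frac1n\Cp(U^{\ox n})-\frac12\log\min\{n,b^2\}\leq1
 \qquad\text{for all }n\geq1\text{ simultaneously}.
\end{equation}
\end{corollary}

\begin{pf}
The lower bound is \eqref{eq:short}. For $n\geq b^2$ the upper bound follows from
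\eqref{eq:conf}. For each of the finitely many $n<b^2$, Corollary~\ref{cor:limits} and
\eqref{eq:tn} give $\Cp(U^{\ox n})\leq\log t_n+1\leq\frac n2\log n+n$, with probability tending
to one.
\end{pf}

So the $n$-letter rate comes within $c$ bits of the capacity only if $n\geq b^2/4^{c+1}$. This is
so although the codewords of Theorem~\ref{thm:main} contain only two-body entanglement.

\begin{remark}
It was asked in~\cite{KMWY16} whether both passive capacities can be small while $\Cc$ is large.
Taking $n=1$ in Corollary~\ref{cor:limits} answers this for separable helpers, with unequal
dimensions. Both capacities with a separable passive helper tend to zero, and so does $\Cp(U)$,
while $\Cc(U)=\log b$. For helpers entangled over blocks of any fixed length, the passive
capacities stay below $\frac12+o(1)$.
\end{remark}

The slow convergence persists when all dimensions are equal.

\begin{corollary}
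For all $n_0$ and $R$ there is a real unitary $W$, with four systems of the same dimension, such
that $\Cc(W)-\frac1n\Cp(W^{\ox n})\geq R$ for all $n\leq n_0$.
\end{corollary}

\begin{pf}
Choose $b$ with $\log b\geq R+\frac12\log n_0+1$, and choose $U$ satisfying \eqref{eq:profile}.
Give Alice and Helen further systems $A'$ and $E'$ of dimension $r=d/b$, which go directly to
Bob. The resulting unitary $W$ is real, and its four systems have dimension $d^2/b$. By
Theorem~\ref{thm:main}, $\Cc(W)=\log b+2\log r$.

Take an ensemble of pure product inputs for $W^{\ox n}$. The entropy of Bob's average state is at
most $S(\bar\rho^{B^n})+2n\log r$. The entropy of each of his signal states equals $S(F^n)$.
Decompose the marginals on $A^n$ and $E^n$ into pure states. By concavity, $S(F^n)$ is at least
its average over the resulting pure product inputs to $U^{\ox n}$, for which $S(F^n)=S(B^n)$.
The refined ensemble has the same average $\bar\rho^{B^n}$. Hence
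$\Cp(W^{\ox n})\leq\Cp(U^{\ox n})+2n\log r$, and \eqref{eq:profile} completes the proof.
\end{pf}

\section{Conclusions}

For a real interaction, two conferencing encoders without shared entanglement can send classical
information as fast as a single encoder who holds both inputs. They need not know the
interaction, and pairwise entanglement within each laboratory is enough. For a random real
unitary with a fixed output and large inputs, the pairing of the uses is the only thing that
survives at fixed block length. The $n$-letter rate then grows like $\frac12\log n$ until it
saturates at $n\approx|B|^2$.

These results have three limitations. For unitaries that are not self-conjugate we have only the
lower bound \eqref{eq:general}. Theorem~\ref{thm:limit} needs inputs much larger than the output,
and does not describe a Haar random unitary with four equal dimensions. Lastly,
Corollary~\ref{cor:limits} lets $d\to\infty$ before $n\to\infty$, so it does not bound the fully
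regularized passive capacity $C_H$. It would be interesting to know whether $C_H$ also tends to
$\kappa_2(b)/2$.

\appendices
\section{Proof of Lemma~\ref{lem:fluct}}

We first bound the fluctuation of $f$ by its derivative in an independent Gaussian direction. We
then show that an independent Gaussian matrix on one use has small correlation with all product
states, whatever acts on the other uses. Throughout, $G$ is a $D\times D$ matrix with independent
standard real Gaussian entries, independent of $U$.

The first step adapts the Gaussian inequality of Maurey and Pisier~\cite{Pis86} to
${\rm SO}(D)$. For real antisymmetric $L$, write
$\partial_Lf(U)=\frac{d}{du}f(Ue^{uL})|_{u=0}$.

\begin{lemma}\label{lem:poincare}
Let $D\geq2$, let $f$ be a smooth map from ${\rm SO}(D)$ to a finite-dimensional space with a
norm $h$, and put $K=G-G^T$. Then
\[
 \EE\,h\bigl(f(U)-\EE f\bigr)\leq\frac{2\pi^2}{\sqrt D}\,\EE\,h\bigl(\partial_Kf(U)\bigr).
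\]
\end{lemma}

\begin{pf}
Put $r=\lfloor D/2\rfloor$. For $\theta\in\mathbb R^r$, let $\Lambda(\theta)$ be block diagonal
with blocks $\theta_j\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and one more
zero if $D$ is odd. Let $O$ be Haar distributed on ${\rm O}(D)$, independent of $U$, and set
\[
 \varphi(\theta)=\EE\,h\bigl(\partial_{O\Lambda(\theta)O^T}f(U)\bigr).
\]
This is a seminorm. It is invariant under permutations and sign changes of the coordinates,
since these are effected by orthogonal conjugations of $\Lambda(\theta)$. By convexity, with
$\varphi_1=\varphi(1,\dots,1)$,
\begin{equation}\label{eq:sym}
 \frac1r\sum_j|\theta_j|\;\varphi_1\leq\varphi(\theta)\leq\max_j|\theta_j|\;\varphi_1 .
\end{equation}

The Haar measure on ${\rm SO}(D)$ is invariant under conjugation by ${\rm O}(D)$. So it is the
law of $e^L$, where $L=O\Lambda(\theta)O^T$ and $\theta\in[0,\pi]^r$ is random and independent of
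$O$ and $U$. Then $Ue^L$ is an independent copy of $U$. For each $u$, the matrix $Ue^{uL}$ is
Haar distributed and independent of $L$. Therefore
\[
 \EE\,h\bigl(f(U)-\EE f\bigr)\leq\EE\,h\bigl(f(Ue^L)-f(U)\bigr)
 \leq\int_0^1\EE\,h\bigl(\partial_Lf(Ue^{uL})\bigr)\,du=\EE\,\varphi(\theta)\leq\pi\varphi_1 .
\]

Likewise, $K$ has the law of $O\Lambda(s)O^T$ with $s$ independent of $O$ and
$2\sum_j|s_j|=\|K\|_1$. By \eqref{eq:sym},
$\EE\,h(\partial_Kf(U))\geq\varphi_1\,\EE\|K\|_1/D$. It remains to bound $\EE\|K\|_1$. From
$\|K\|_2^2\leq\|K\|_1\|K\|$ and the Cauchy--Schwarz inequality,
$(\EE\|K\|_2)^2\leq\EE\|K\|_1\,\EE\|K\|$. We have $\EE\|K\|\leq2\,\EE\|G\|\leq4\sqrt D$, and
\[
 (\EE\|K\|_2)^2\geq\sum_{i\neq j}(\EE|K_{ij}|)^2=\frac4\pi D(D-1).
\]
Hence $\EE\|K\|_1/D\geq(D-1)/(\pi\sqrt D)\geq\sqrt D/(2\pi)$, and the lemma follows.
\end{pf}

The second step uses the following result, in the form given in~\cite[Remark~4.6]{Pis12}.

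\begin{lemma}[Haagerup/Thorbj{\o}rnsen~{\cite[Theorem~3.3]{HT99}}]\label{lem:HT}
Let $Y_j$ be independent $N\times N$ matrices with independent complex Gaussian entries of
variance $1/N$. Let $a_j$ be $k\times k$ matrices with $\|\sum_ja_j^\dag a_j\|\leq1$ and
$\|\sum_ja_ja_j^\dag\|\leq1$. Then $\Xi=\sum_jY_j\ox a_j$ satisfies
\[
 \EE\exp(t\|\Xi\|^2)\leq kN\exp(4t+4t^2/N),\qquad0\leq t\leq N/2 .
\]
\end{lemma}

Taking $t=N/2$ and using Jensen's inequality,
\begin{equation}\label{eq:HT}
 (\EE\|\Xi\|)^2\leq6+\frac2N\ln(kN).
\end{equation}
We pass from $h$ to an operator norm by copying Helen's state. This is the idea of symmetric
extensions~\cite{DPS04}, which was applied to random operators in~\cite{Lan16}.

\begin{lemma}\label{lem:gauss}
Let $G$ act on one of the $n$ copies of $A\ox E$, and let $T$ be a fixed contraction on the other
$n-1$ copies. Then $\EE\,h(G\ox T)\leq7\sqrt{nd\ln d}$.
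\end{lemma}

\begin{pf}
Let $Z=(G+iG')/\sqrt2$, with $G'$ an independent copy of $G$. By Jensen's inequality,
$\EE\,h(G\ox T)\leq\sqrt2\,\EE\,h(Z\ox T)$. Write $A'=A^{n-1}$ and $E'=E^{n-1}$. Take $d$ copies
$E_jE'_j$ of Helen's systems, and put
\[
 \Xi=\sum_{j=1}^dZ^{AE_j}\ox T^{A'E'_j}.
\]
The expectation of $\Xi$ in the state $\alpha\ox\eta^{\ox d}$ is $d\,\tr(Z\ox T)(\alpha\ox\eta)$.
Hence $h(Z\ox T)\leq\|\Xi\|/d$.

Write $Z=\sqrt d\sum_{x,y}Y_{xy}\ox\ket x\!\bra y^E$. The $Y_{xy}$ act on $A$ and are as in
Lemma~\ref{lem:HT} with $N=d$. Then
\[
 \Xi=\sqrt d\sum_{x,y}Y_{xy}\ox a_{xy},\qquad
 a_{xy}=\sum_j\ket x\!\bra y^{E_j}\ox T_j,\qquad T_j=T^{A'E'_j}.
\]
The operator $\sum_{x,y}\ket y\!\bra x^{E_i}\,\ket x\!\bra y^{E_j}$ equals $d\,\1$ if $i=j$, and
is the swap of $E_i$ and $E_j$ otherwise. Since $\|T_i^\dag T_j\|\leq1$,
\[
 \Bigl\|\sum_{x,y}a_{xy}^\dag a_{xy}\Bigr\|\leq d\cdot d+d(d-1)\leq2d^2 .
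\]
The same bound holds for $\sum_{x,y}a_{xy}a_{xy}^\dag$. The operator $\Xi$ acts on a space of
dimension $d^{n(d+1)}$. For $d\geq2$, \eqref{eq:HT} therefore gives
\[
 (\EE\|\Xi\|)^2\leq2d^3\,(6+3n\ln d)\leq24\,d^3n\ln d .
\]
So $\EE\,h(G\ox T)\leq\sqrt{48\,nd\ln d}$.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:fluct}]
The matrices $X_t=U^T(P_t\ox\1)U$ are real contractions, and
\[
 \partial_Kf(U)=\sum_{t=1}^n\bigl(X_tG-X_tG^T-GX_t+G^TX_t\bigr)\ox T_t ,
\]
where the bracket acts on use $t$ and $T_t=\bigotimes_{s\neq t}X_s$ acts on the others. Condition
on $U$. If $X$ is a real orthogonal matrix, each of $XG$, $XG^T$, $GX$ and $G^TX$ has the law of
$G$. A real contraction is a convex combination of real orthogonal matrices. So
Lemma~\ref{lem:gauss} bounds the expected $h$-norm of each of the $4n$ terms, and
\[
 \EE\,h\bigl(\partial_Kf(U)\bigr)\leq28\,n\sqrt{nd\ln d}.
\]
Lemma~\ref{lem:poincare} with $\sqrt D=d$ completes the proof.
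\end{pf}

\end{document}
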